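# Skip-bigram counts reconstruct the text in all positive n-gram languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip-bigram *probabilities* do not always determine an n-gram language. We show that the skip-bigram *counts* of a single text can determine the text itself, and hence its n-grams of every order. Fix any n-gram language with positive transition probabilities, and count the word pairs of a text of length $T$, exactly and separately for each skip up to $M$. Reconstruction has a sharp threshold at $M=c^*T/\log T$, and we give a variational formula for $c^*$. In two-word languages, $c^*$ is twice the entropy rate. We also find the limiting entropy of the counts at every window of this order.

For $k$ words with transition probabilities within a constant factor of $1/k$, we give a polynomial-time decoder for longer windows. For fixed $n\ge3$, it learns the n-gram distribution to constant accuracy from $O(k^n)$ words and $O(k^{n-2}\log^4k)$ skips. Both numbers are optimal up to logarithmic factors.

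## 1 Sufficiency of skip-gram statistics

Word vectors are trained on pairs of nearby words [1, 2], and this seems to discard all higher-order structure. Hidaka [3] proposed that little is lost: skip-bigrams might be a sufficient statistic for n-grams, and an efficient way to learn them. He showed that, in two-word languages, skip-bigram probabilities leave at most two candidate trigram systems, and he conjectured an extension to more words and higher orders.

No statement about probabilities can cover every language, as an example in the style of [4] shows. Let $X_t=(a_t,b_t)$, where the $a_t$ are independent fair signs and $b_t=a_{t-1}a_{t-2}\eta_t$. The $\eta_t$ are further independent signs, of mean $\vartheta\in(-1,1)$. This is a trigram language on four words. The variables $a_t$, $b_t$ and $a_tb_t$ contain the products of the $a_i$ over $\{t\}$, $\{t-2,t-1\}$ and $\{t-2,t-1,t\}$, and all these sets are distinct as $t$ varies. So any two words are independent and uniform, whatever $\vartheta$ is.

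A learner, however, receives counts from a finite text. We prove that their fluctuations carry what the probabilities lack. For every language with positive transition probabilities, including this example, we find the window at which the counts start to determine the whole text (Theorem 2). For large vocabularies with transition probabilities of order $1/k$, we then obtain efficient learning of n-grams (Theorem 10 and Corollary 11).

Decoding a string from adjacent bigram counts is studied in [5]. Counts pooled over a window are studied in [6], where counting the compatible strings is shown to be hard in the worst case. The closest sharp thresholds are those for coin weighing [7] and pooled data [8, 9], and our converse extends the argument of Scarlett and Cevher [9]. Those problems have linear measurements that are chosen independently of the unknown. Here the measurements are quadratic and fixed, and the only randomness is the text itself.

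Our efficient decoder is a form of Hebbian recall with delays. Statistical neurodynamics predicts a capacity linear in the delay for such recall [10]. Extending a sequence from gapped observations also appears in [11].

## 2 Skip-bigram counts

A **positive n-gram language** is a stationary Markov chain $(X_t)_{t\in\mathbb Z}$ of order $n-1$ on $\mathbb W_k=\{0,\dots,k-1\}$, $k\ge2$, all of whose transition probabilities $q$ are positive. Write $h$ for its entropy rate and put $d=k-1$. Logarithms are natural.

Positivity gives a constant $\rho>0$ such that every word has probability at least $\rho$ at any position, given all other positions. It also gives geometric mixing. The reversed process is again a positive n-gram language.

### 2.1 Tables

The **text** is $X=(X_1,\dots,X_T)$. Its **tables** with window $M$ are $\mathcal N_M=(N_0,\dots,N_M)$, where

$$N_m(a,b)=\#\{t:\ m<t\le T,\ X_{t-m}=a,\ X_t=b\}.$$

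The column sums of $N_{m-1}-N_m$ reveal $X_m$, and its row sums reveal $X_{T-m+1}$. So the tables determine the first and last $M$ words, which we call the **ends**.

Let $e_0=0$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Put

$$S_m=\sum_{m<t\le T}e_{X_{t-m}}e_{X_t}^\top .$$

The ends and $S_0$ determine all row and column sums of the $N_m$. Hence knowing $\mathcal N_M$ is equivalent to knowing the ends and $S_0,\dots,S_M$.

### 2.2 Filters

A **filter of rank $r$** is a real $r\times d$ polynomial matrix $\Phi(z)=\sum_{i=0}^D\Phi_iz^i$ of rank $r$ over $\mathbb R(z)$. Its output

$$Y_t=\sum_i\Phi_ie_{X_{t-i}}$$

is an $r$-dimensional additive embedding of the recent words. Let $h(\Phi)\le h$ be the entropy rate of $Y$. Let $h_r$ be the infimum of $h(\Phi)$ over filters of rank $r$, with $h_0=0$. Replacing $\Phi(z)$ by $z^D\Phi(1/z)$ shows that the reversed language has the same $h_r$. Define

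$$\mathcal I(c)=\min_{0\le r\le d}\Big\{h_r+\frac c2(d^2-r^2)\Big\},\qquad c^*=\max_{0\le r<d}\frac{2(h-h_r)}{d^2-r^2}. \tag{1}$$

For a distribution $\pi$ on words, let $\pi^{[r]}$ be obtained by merging its $k-r$ most probable words.

**Lemma 1** We have $h_r\ge \mathbb E\,H\big(q(\cdot\mid X_{<0})^{[r]}\big)$, with equality if the words are independent. In particular $h_d=h$, so $\mathcal I(c)=h$ exactly when $c\ge c^*$.

**Proof** If $\Phi_0$ has rank less than $r$, a constant row operation makes some row of $\Phi$ divisible by $z$. Dividing that row by $z$ preserves $h(\Phi)$ and lowers the order at zero of a nonzero maximal minor. So we may assume that $\Phi_0$ has rank $r$. Then

$$h(\Phi)\ge H(Y_0\mid X_{<0})=H(\Phi_0e_{X_0}\mid X_{<0}),$$

and $a\mapsto\Phi_0e_a$ takes at least $r+1$ values. In any partition into $r+1$ classes, the $j\le r$ lightest classes weigh at least as much as the $j$ rarest words. So $\pi^{[r]}$ majorizes the class distribution and has no greater entropy. For independent words, equality is attained by a constant filter that identifies the $k-r$ most probable words. □

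## 3 Inverse problem

### 3.1 The threshold

**Theorem 2** Fix a positive n-gram language. Let $T\to\infty$ with $M\log T/T\to c\in(0,\infty)$.

1. $H(\mathcal N_M)/T\to\mathcal I(c)$.
2. If $c>c^*$, a decoder that knows only $k$, $n$ and $\mathcal N_M$ recovers the text with probability tending to one.
3. If $c<c^*$, every decoder recovers the text with probability tending to zero, even if it knows the language.

Above the threshold, every statistic of the text can therefore be computed from the tables with probability tending to one.

We always have $2h/d^2\le c^*\le 2h/(2d-1)$. Three cases are explicit.

- For **two-word languages** of any order, $c^*=2h$.
- For **independent words** with distribution $\pi$, we have $c^*=\max_{r<d}2\big(H(\pi)-H(\pi^{[r]})\big)/(d^2-r^2)$. The pooled-data threshold [8, 9] has $d-r$ in place of $d^2-r^2$.
- For all transition probabilities **sufficiently close to uniform**, $c^*=2h/d^2$. Indeed, in the uniform case the $r$th term of (1) is $2b\log b/\big(k(b-1)(d+r)\big)$ with $b=k-r$. This is strictly largest at $r=0$, and the bound in Lemma 1 is continuous in $q$.

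The main idea of the proof is as follows. Suppose that the text is known up to some position. Each further skip pairs the next word with one more known word, which acts as a fresh random seed. If the next word stays ambiguous, the tables must be spread over about $\sqrt T$ values in the directions that these seeds produce. Comparing the entropy of that spread with the entropy of the ambiguity gives (1).

### 3.2 Upper bound on the entropy of the tables

Fix a filter $\Phi$ of rank $r$ and degree $D$. For $D\le m\le M-D$, the two sums

$$\sum_{m+D<t\le T}Y_{t-m}Y_t^\top\qquad\text{and}\qquad\sum_{i,j}\Phi_iS_{m+i-j}\Phi_j^\top$$

differ only by pairs lying within the ends. The second is the coefficient of $z^m$ in $\Phi(1/z)S(z)\Phi(z)^\top$, where $S(z)=\sum_{m\le M}S_mz^m$.

Choose $r$ columns of $\Phi$ with a nonzero minor. The map $S\mapsto\Phi(1/z)S\,\Phi(z)^\top$ is injective on matrices supported on the corresponding $r\times r$ entries. Keeping only $D\le m\le M-D$ discards $4D$ coefficients. So $Y$ and the ends determine $r^2M-O(1)$ independent linear forms in the tables. A fixed set of $(d^2-r^2)M+O(1)$ further entries determines the rest.

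Changing one word changes an entry by at most two. By the bounded-difference inequality for mixing Markov chains [12], an entry deviates from its mean by more than $y$ with probability at most $2e^{-\Omega(y^2/T)}$. With probability $1-o(1)$, all entries are therefore within $\sqrt T\log T$ of their means.

The ends have $e^{o(T)}$ possible values. By the Shannon–McMillan theorem, $Y$ lies with probability $1-o(1)$ in a set of size $e^{T(h(\Phi)+o(1))}$. Hence $\mathcal N_M$ lies with probability $1-o(1)$ in a set of size

$$\exp\Big(T\Big(h(\Phi)+\frac c2(d^2-r^2)+o(1)\Big)\Big).$$

Since also $H(\mathcal N_M\mid A)\le T\log k$ for any event $A$, we obtain $\limsup H(\mathcal N_M)/T\le\mathcal I(c)$.

If $c<c^*$, then $\mathcal I(c)<h$. Outside an event of probability $o(1)$, any decoder then outputs one of $e^{T(h-\varepsilon)}$ texts, for some $\varepsilon>0$. Such a set has probability $o(1)$. This proves part 3.

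### 3.3 Ambiguity saturates the tables

Fix $\ell\ge1$ and put $R=\mathbb R[z]/(z^\ell)$. Identify a block $u=(u_0,\dots,u_{\ell-1})$ of words with $\sum_ie_{u_i}z^i\in R^d$.

For an interval $J\subseteq(M,T-M]$, let $\mathcal G(J,m)$ be generated by $S_0,\dots,S_m$ and the words of the text outside $J$.

Take skips $m_j=m_0+j\ell$ for $0\le j\le p$, where $n\le m_0$, $m_p\le M$, and $p\log T$ is of order $T$. Group the tables as

$$B_j=\sum_{i<\ell}S_{m_{j-1}+1+i}\,z^i\in R^{d\times d}.$$

These lie in the lattice of elements with integer coefficients.

A **direction** is a nonzero element of the form $z^ie_a(u-u')^\top$ or $z^i(u-u')e_a^\top$, where $u,u'$ are blocks. The number of directions does not depend on $T$. Define

$$\iota_J=-\sum_{j=1}^p\log P\big(B_j\mid\mathcal G(J,m_{j-1})\big),$$

$$\iota_J(\xi)=-\sum_{j=1}^p\log P\big(B_j\mid B_j+\mathbb Z\xi,\ \mathcal G(J,m_{j-1})\big),$$

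with probabilities evaluated at the realized values. Thus $\iota_J(\xi)$ measures the information needed to locate the tables along lines parallel to $\xi$. Clearly $0\le\iota_J(\xi)\le\iota_J$.

**Lemma 3** Let $y>0$.

(a) If $J'\subseteq J$, then $P\big(\iota_{J'}(\xi)>\iota_J(\xi)+y\big)\le e^{-y}$.

(b) If $\xi_1,\dots,\xi_w$ are linearly independent over $\mathbb R$, then $P\big(\sum_i\iota_J(\xi_i)>\iota_J+wy\big)\le we^{-y}$.

**Proof** Let $\omega_j\ge0$ be a function on the lattice, determined by $\mathcal G(J',m_{j-1})$, whose sum on every line $b+\mathbb Z\xi$ is at most one. Successive conditioning gives

$$\mathbb E\Big[e^{\iota_{J'}(\xi)}\prod_j\omega_j(B_j)\Big]\le1.$$

So $\iota_{J'}(\xi)\le y-\sum_j\log\omega_j(B_j)$, except with probability $e^{-y}$.

For (a), take $\omega_j(b)=P\big(B_j=b\mid B_j\in b+\mathbb Z\xi,\ \mathcal G(J,m_{j-1})\big)$, interpreted as zero when undefined.

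For (b), put $\Gamma_i=\mathbb Z\xi_1+\dots+\mathbb Z\xi_i$. Apply the bound with $J'=J$, $\xi=\xi_i$ and

$$\omega_j^i(b)=P\big(B_j\in b+\Gamma_{i-1}\mid B_j\in b+\Gamma_i,\ \mathcal G(J,m_{j-1})\big).$$

Then use $\prod_i\omega_j^i(B_j)\ge P(B_j\mid\mathcal G(J,m_{j-1}))$. □

The next lemma is a Nash-type inequality.

**Lemma 4** Let $f,f'$ be probability mass functions on a lattice, let $\xi\ne0$ be a lattice vector, and put $\omega(b)=f(b)/f(b+\mathbb Z\xi)$. Suppose that a random lattice vector $\zeta$ takes two values differing by $\xi$, each with probability at least $\rho$. Then for $\theta>0$,

$$\mathbb E\sum_b\sqrt{f(b)f'(b+\zeta)}\;\omega(b)^\theta\le(2\theta/\rho)^{\theta/2}.$$

**Proof** Put $g=\sqrt f\,\omega^\theta$, and let $\tau$ be translation by $\xi$. By Cauchy–Schwarz and convexity, the square of the left side is at most

$$\|\mathbb E\,g(\cdot-\zeta)\|_2^2\le(1-2\rho)\|g\|_2^2+2\rho\Big\|\frac{g+\tau g}2\Big\|_2^2=\|g\|_2^2-\frac\rho2\|g-\tau g\|_2^2 .$$

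The last expression is a sum over lines, and each term is proportional to the $f$-mass of its line. So assume that $f$ is supported on one line, and put $\mu=\max f$. Then $\|g\|_2^2\le\mu^{2\theta}$, and

$$2\mu^{1+2\theta}\le\sum|g^2-\tau g^2|\le2\|g\|_2\|g-\tau g\|_2 .$$

Hence $\|g-\tau g\|_2^2\ge\mu^{2+2\theta}$. The expression is thus at most $\mu^{2\theta}e^{-\rho\mu^2/2}\le(2\theta/\rho)^\theta$. □

Fix $0<\alpha<\alpha'<1$. Call a direction $\xi$ **saturated** for $J$ if $\iota_J(\xi)>\frac\alpha2\,p\log T$. This is a random event.

**Lemma 5** Let $J'\subseteq J$ be an interval of length at least $\ell$, and let $\beta$ be its first $\ell$ positions. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal G(J',m_p)$, and put $\Delta=X_\beta-X'_\beta\in R^d$. For large $T$, uniformly in the intervals, all nonzero $z^ie_a\Delta^\top$ are saturated for $J$, except with probability $\exp(-T^{1-\alpha'})$.

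The same holds for the last $\ell$ positions, read from right to left, with $z^i\Delta e_a^\top$.

**Proof** Reversal transposes the tables, so it suffices to prove the first statement. Fix blocks $u,u'$ and a nonzero $\xi=z^ie_a(u-u')^\top$. Write $J'=[s,s')$. Let $\tilde S_m$ and $\tilde B_j$ count only the pairs having a position in $J'$. Put

$$\mathcal H_j=\sigma\big(X_{[s-m_j,s)},\ X_{[s',T]},\ \tilde S_0,\dots,\tilde S_{m_j}\big).$$

This involves no word before position $s-m_j$, and $\mathcal G(J',m_j)$ is obtained by adding those earlier words. We have $m_j\ge n$. So, given $\mathcal H_j$, the Markov property makes the earlier words independent of all the later ones, with the law that they have given $X_{[s-m_j,s)}$. In particular

$$\pi_j(\cdot):=P(X_\beta=\cdot\mid\mathcal H_j)=P(X_\beta=\cdot\mid\mathcal G(J',m_j)).$$

Consider step $j$, and let $v=(X_{s-m_{j-1}-1},\dots,X_{s-m_j})$ be the block of seeds. Its entry with index $i_1$ and the word $X_{s+i_2}$ form a pair at skip $m_{j-1}+1+i_1+i_2$. Therefore

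$$\tilde B_j=Z+vX_\beta^\top,$$

where $Z$ depends only on words from position $s-m_{j-1}$ on. Given $\mathcal H_{j-1}$, the block $v$ is independent of $(X_\beta,Z)$.

Let $f$ and $f'$ be the laws of $Z$ given $\mathcal H_{j-1}$ and, respectively, $X_\beta=u$ and $X_\beta=u'$. If $\pi_{j-1}(u')=0$, choose $f'$ arbitrarily. On $\{X_\beta=u\}$, Bayes' rule gives

$$\frac{\pi_j(u')}{\pi_j(u)}=\frac{\pi_{j-1}(u')}{\pi_{j-1}(u)}\cdot\frac{f'(Z+v(u-u')^\top)}{f(Z)} .$$

Moreover, $B_j-Z$ is determined by $\mathcal G(J'\setminus\beta,m_{j-1})$. So on the same event, the $j$th term of $\iota_{J'\setminus\beta}(\xi)$ is $\kappa_j=-\log\big(f(Z)/f(Z+\mathbb Z\xi)\big)$. Define

$$V_j=\mathbf 1\{X_\beta=u\}\sqrt{\pi_j(u')/\pi_j(u)}\;e^{-\theta(\kappa_1+\dots+\kappa_j)} .$$

This is determined by $\mathcal H_j$ and $X_\beta$, and $\mathbb EV_0=\mathbb E\sqrt{\pi_0(u)\pi_0(u')}\le1$.

Given $\mathcal H_{j-1}$ and the other entries of $v$, the entry $v_i$ takes each of the values $0$ and $a$ with probability at least $\rho$. The resulting values of $v(u-u')^\top$ differ by $\xi$. Lemma 4 gives

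$$\mathbb E[V_j\mid\mathcal H_{j-1},X_\beta]\le(2\theta/\rho)^{\theta/2}V_{j-1}.$$

Since $\pi_p(u')\le\sqrt{\pi_p(u')/\pi_p(u)}$, it follows that

$$P\big(X_\beta=u,\ X'_\beta=u',\ \iota_{J'\setminus\beta}(\xi)\le\lambda\big)\le e^{\theta\lambda}\,\mathbb EV_p\le e^{\theta\lambda}(2\theta/\rho)^{\theta p/2}.$$

Choose $\gamma\in(\alpha,\alpha')$, and take $2\theta/\rho=T^{-\gamma}$ and $\lambda=\frac\alpha2p\log T+T^{1-\gamma}$. The bound becomes $\exp(-\Omega(T^{1-\gamma}))$. Apply Lemma 3(a) with $y=T^{1-\gamma}$ to pass from $J'\setminus\beta$ to $J$. Finally, sum over the boundedly many choices of $u,u',a,i$. □

### 3.4 Truncated filters and polynomial filters

Lemma 5 will confine the ambiguity of a block to a submodule of $R^d$. A submodule is described by truncated power series, whereas (1) uses polynomial filters. Here we show that power series give nothing more.

The first step is a variant of Cantor's rationality theorem [13], proved by Kronecker's determinant method.

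**Lemma 6** Suppose that $\psi\in\mathbb R((z))$ is a quotient of two series in $\mathbb Z[[z]]$, and also a quotient of two bounded analytic functions on the unit disc. Then $\psi$ is rational.

**Proof** Write the two quotients as $\psi=A/B=a/b$. After inverting $\psi$ if necessary and cancelling powers of $z$, we may assume that $B(0)b(0)\ne0$.

Let $D_\nu(a,b)$ be the determinant of the map $(f,g)\mapsto fa+gb \bmod z^{2\nu}$ on pairs of polynomials of degree less than $\nu$. Then $D_\nu(a,b)=b(0)^{2\nu}D_\nu(\psi,1)$. Likewise $D_\nu(A,B)=B(0)^{2\nu}D_\nu(\psi,1)$, and this is an integer.

Let $a_K,b_K$ be the truncations of $a,b$ at degree $K$. Since $a$ and $b$ are bounded, $\varepsilon_K=\|ab_K-ba_K\|_2\to0$, where the norm is that of the coefficient sequence. For $0\le i<\nu-K$, replace the basis vector $(z^i,0)$ by $(z^ib_K,-z^ia_K)$. This change of basis has determinant $b(0)^{\nu-K}$. Hadamard's inequality gives

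$$|D_\nu(a,b)|\le(\varepsilon_K/|b(0)|)^{\nu-K}\max(\|a\|_2,\|b\|_2)^{\nu+K}.$$

Thus $|D_\nu(a,b)|^{1/\nu}\to0$, and the integer $D_\nu(A,B)$ vanishes for large $\nu$.

So there are real polynomials $f_\nu\ne0$ and $g_\nu$, of degree less than $\nu$, with $f_\nu\psi+g_\nu\equiv0\pmod{z^{2\nu}}$. The polynomial $f_{\nu+1}g_\nu-f_\nu g_{\nu+1}$ is divisible by $z^{2\nu}$ and has smaller degree, so it is zero. Hence $-g_\nu/f_\nu$ is eventually independent of $\nu$, and it equals $\psi$. □

Write $X(z)=\sum_{t\ge0}e_{X_t}z^t$. Define

$$\eta_r(\ell)=\max_\Phi H\big(X_{[0,\ell)}\mid\Phi(z)X(z)\bmod z^\ell\big),$$

where $\Phi$ ranges over $r\times d$ matrices over $\mathbb R[[z]]$ with $\Phi(0)$ of rank $r$. Only finitely many values occur, so the maximum exists.

**Lemma 7** $\limsup_\ell\eta_r(\ell)/\ell\le h-h_r$.

**Proof** Call the left side $\lambda$. The case $r=0$ is immediate, so let $r\ge1$.

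*Passing to a limit.* Given $\Phi$, write $x\sim_tx'$ for one-sided word sequences with $\Phi x\equiv\Phi x'\pmod{z^t}$. These equivalence relations have three properties:

- $\sim_t$ depends only on the first $t$ words.
- $\sim_{t+1}$ refines $\sim_t$.
- Two sequences with the same first word are related by $\sim_{t+1}$ exactly when their shifts are related by $\sim_t$.

Let $Y^t$ be the $\sim_t$-class of $X_{\ge0}$. Put $f_t=H(X_0\mid X_{<0},Y^t)$, which is nonincreasing in $t$. The chain rule and stationarity give

$$H(X_{[0,\ell)}\mid X_{<0},Y^\ell)=f_1+\dots+f_\ell\le t\log k+\ell f_t .$$

Conditioning on $X_{<0}$ lowers this entropy by at most $I(X_{<0};X_{\ge0})\le(n-1)\log k$.

Take maximizing matrices along a sequence of $\ell$ that attains $\lambda$. Pass to a subsequence on which each $\sim_t$ is eventually constant. The limiting relations, which we use from now on, have the three properties above and satisfy $f_t\ge\lambda$ for all $t$.

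Put $\mathcal F_i=\sigma(X_{<i},Y^1,Y^2,\dots)$ for $i\ge0$. By the third property, $\mathcal F_i$ is the $i$th shift of $\mathcal F_0$. Hence

$$H(X_{[0,t)}\mid\mathcal F_0)\ge t\lambda. \tag{2}$$

*An integer basis.* Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_0$. Let $\mathcal W$ be the smallest $\mathbb R((z))$-subspace of $\mathbb R((z))^d$ that contains $X(z)-X'(z)$ almost surely. It has a basis of differences $x-x'$ such that $x\sim_tx'$ for all $t$. This basis has integer coefficients.

For each $t$, some $\Phi$ with $\Phi(0)$ of rank $r$ annihilates this basis modulo $z^t$. Complete $\Phi$ to an invertible matrix over $\mathbb R[[z]]$. This shows that every minor of order $d-r+1$ of the basis matrix is divisible by $z^t$. As $t$ is arbitrary, $\dim\mathcal W\le d-r$.

If a row $\phi$ of power series annihilates $\mathcal W$, then $\phi X(z)=\phi X'(z)$ almost surely. So $\phi X(z)$ is $\mathcal F_0$-measurable.

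*A square-summable basis.* Taking expectations coefficientwise, put

$$Z_i=\mathbb E[X(z)\mid\mathcal F_{i+1}]-\mathbb E[X(z)\mid\mathcal F_i].$$

Every row $\phi$ as above annihilates $Z_i$, so $Z_i\in\mathcal W$ almost surely. The series $Z_i$ is divisible by $z^i$. By stationarity, its coefficient of $z^t$ has a mean square $\sigma_{t-i}$ that depends only on $t-i$.

Orthogonality of martingale increments gives $\sum_{i\le t}\sigma_{t-i}\le\mathbb E\|e_{X_t}\|^2\le1$ for all $t$. Thus $Z_i$ has square-summable coefficients almost surely. Also

$$X(z)-\mathbb E[X(z)\mid\mathcal F_0]=\sum_{i\ge0}Z_i$$

in the $z$-adic topology, in which subspaces are closed. The same applies to $X'$. So $X(z)-X'(z)$ lies in the span of the square-summable elements of $\mathcal W$. By minimality, these elements span $\mathcal W$.

*Rationality.* Express $\mathcal W$ as the graph of a matrix over suitable coordinates. By Cramer's rule, each entry of this matrix is a quotient of minors of any basis. The first basis makes it a quotient of integer series. A square-summable series is a quotient of bounded analytic functions, by the theorem of F. and R. Nevanlinna [14]. So the second basis supplies the other hypothesis of Lemma 6.

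Hence $\mathcal W$ is defined over $\mathbb R(z)$, and some polynomial filter $\Psi$ of rank $r$ annihilates it. Then $\Psi X(z)$ is $\mathcal F_0$-measurable, and (2) gives

$$t\lambda\le H(X_{[0,t)})-H(\Psi X\bmod z^t)\le t\,(h-h(\Psi))+O(1).$$

Let $t\to\infty$. □

For a submodule $W\subseteq R^d$, write $R^d/W\cong\bigoplus_{i=1}^d\mathbb R[z]/(z^{a_i})$ with $0\le a_i\le\ell$. Put

$$r_t(W)=\#\{i:a_i>t\},\qquad\eta(W)=H\big(X_{[0,\ell)}\mid X_{[0,\ell)}+W\big).$$

**Lemma 8** There are numbers $\varepsilon_\ell\ge0$ tending to zero such that, for all $W$,

$$\eta(W)\le\sum_{t=0}^{\ell-1}\big(h-h_{r_t(W)}\big)+\varepsilon_\ell\,\ell .$$

The same bound holds for the reversed language.

**Proof** By the Smith normal form, there is an invertible matrix over $\mathbb R[[z]]$, with rows $\phi_i$, such that

$$W=\{\Delta:\ \phi_i\Delta\equiv0\bmod z^{a_i}\text{ for all }i\}.$$

Split $[0,\ell)$ into at most $d+1$ intervals on which $r_t(W)$ is constant. On such an interval $[t_0,t_1)$, with value $r$, the coset reveals $\phi_iX(z)\bmod z^{t_1}$ for $r$ of the rows. Given $X_{[0,t_0)}$, we can subtract its contribution. The conditional entropy of $X_{[t_0,t_1)}$ is then at most $\eta_r(t_1-t_0)$. Sum over the intervals and apply Lemma 7. □

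### 3.5 Lower bound on the entropy of the tables

Put $F(J,m)=H(X_J\mid\mathcal G(J,m))$.

**Lemma 9** Let $J^-$ be obtained from $J$ by removing $A$ positions at each end, where $\ell$ divides $A$ and $2A\le|J|$. If $p\ell\log T=(2c+o(1))A$, then

$$2F(J,m_p)\le F(J^-,m_p)+F(J,m_0)+2A\big(h-\mathcal I(\alpha c)+\varepsilon_\ell\big)+o(T).$$

**Proof** Let $U\subseteq R^{d\times d}$ be the real span of the directions that are saturated for $J$. It is random, with boundedly many possible values. Define the submodules

$$W_-=\{\Delta:\ v\Delta^\top\in U\text{ for all }v\in R^d\},$$

$$W_+=\{\Delta:\ \Delta v^\top\in U\text{ for all }v\in R^d\}.$$

*Entropy in the tables.* The space $R^{d\times d}/U$ is a quotient of $(R^d/W_+)\otimes_R(R^d/W_-)$. The tensor product of $\mathbb R[z]/(z^a)$ and $\mathbb R[z]/(z^b)$ has dimension $\min(a,b)$. Therefore

$$\dim U\ge\sum_{t<\ell}\big(d^2-r_t(W_+)r_t(W_-)\big)\ge\frac12\sum_\pm\sum_{t<\ell}\big(d^2-r_t(W_\pm)^2\big).$$

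Apply Lemma 3(b), with $y=\sqrt T$, to all independent sets of directions. With probability $1-o(1)$, we get $\iota_J\ge\frac\alpha2p\log T\cdot\dim U-O(\sqrt T)$. Hence

$$F(J,m_0)-F(J,m_p)=\mathbb E\iota_J\ge\frac A\ell\sum_\pm\sum_{t<\ell}\frac{\alpha c}2\,\mathbb E\big(d^2-r_t(W_\pm)^2\big)-o(T). \tag{3}$$

*Entropy in the words.* Reveal $J\setminus J^-$ in blocks $\beta$ of length $\ell$, working inward from each end. Let $J_\beta$ be the interval still hidden just before $\beta$ is revealed. Blocks on the right are read backward. The chain rule gives

$$F(J,m_p)-F(J^-,m_p)\le H(U)+\sum_\beta H\big(X_\beta\mid\mathcal G(J_\beta,m_p),U\big).$$

Take a block on the left. By Lemma 5, $X_\beta-X'_\beta\in W_-$ with probability $1-o(1)$. The copy $X'$ is drawn using only $\mathcal G(J_\beta,m_p)$, and $W_-$ is a function of $U$. So Fano's inequality bounds the corresponding summand by

$$o(1)+H(X_\beta\mid X_\beta+W_-,U)\le o(1)+\mathbb E\,\varphi_{W_-}(X_\beta).$$

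Here, for deterministic $W$, we put $\varphi_W(u)=-\log P(X_\beta=u\mid X_\beta\in u+W)$, and the last step is Gibbs' inequality.

For each possible $W$, the law of large numbers shows that the sum of $\varphi_W(X_\beta)$ over the left blocks is $(A/\ell)\eta(W)+o(T)$ in $L^1$. There are boundedly many $W$, so we may substitute the random $W_-$. The right blocks are treated in the same way. Lemma 8 now gives

$$F(J,m_p)-F(J^-,m_p)\le\frac A\ell\sum_\pm\sum_{t<\ell}\mathbb E\big(h-h_{r_t(W_\pm)}\big)+2A\varepsilon_\ell+o(T). \tag{4}$$

Subtract (3) from (4) and use the definition of $\mathcal I$. □

Lemma 9 is a discrete Hamilton–Jacobi inequality; see [15] for this viewpoint in other inference problems. We integrate it along a random walk.

**Proof of Theorem 2, part 1** Fix $K$, and put

$$A=\ell\Big\lfloor\frac{T-2M}{2K\ell}\Big\rfloor,\qquad p=\Big\lfloor\frac{M-n}{K\ell}\Big\rfloor .$$

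For $0\le i,j\le K$, let $J_i$ be $(M,T-M]$ shortened by $(K-i)A$ at each end. Put $F_{ij}=F(J_i,M-(K-j)p\ell)$ and $\kappa=h-\mathcal I(\alpha c)+\varepsilon_\ell\ge0$. For $i,j\ge1$, Lemma 9 gives

$$F_{ij}\le\tfrac12\big(F_{i-1,j}+F_{i,j-1}\big)+\frac{\kappa T}{2K}+o(T).$$

Start at $(K,K)$, and repeatedly lower a uniformly chosen coordinate by one until some coordinate is zero. This takes at most $2K$ steps. At the final point, $\mathbb E(i-j)^2\le2K$, and

$$F_{ij}\le|J_i|\log k\le\big(|i-j|\,T/K+O(1)\big)\log k .$$

Therefore

$$H(X\mid\mathcal N_M)=F_{KK}\le T\big(\kappa+\sqrt{2/K}\,\log k+o(1)\big).$$

Let $T\to\infty$, and then let $K,\ell\to\infty$ and $\alpha\to1$. Since $H(\mathcal N_M)=H(X)-H(X\mid\mathcal N_M)$, we get $\liminf H(\mathcal N_M)/T\ge\mathcal I(c)$. Section 3.2 gives the reverse bound. □

### 3.6 Exact reconstruction

**Proof of Theorem 2, part 2** Choose $c_0\in(c^*,c)$. Use Section 3.3 with

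$$\ell=1,\quad m_0=\lfloor c_0T/\log T\rfloor,\quad p=M-m_0,\quad J=(M,T-M],\quad\alpha=\tfrac18,\quad\alpha'=\tfrac14 .$$

By part 1, every direction satisfies $\mathbb E\iota_J(\xi)\le H(X\mid\mathcal N_{m_0})=o(T)$. So the event $E$ that no direction is saturated has probability $1-o(1)$.

For $s\in J$, put $\delta_s=1-P(X_s\mid\mathcal N_M,X_1,\dots,X_{s-1})$. Lemma 5, with $J'=[s,T-M]$, gives $\mathbb E[\delta_s\mathbf 1_E]\le\exp(-T^{3/4})$. Hence, with probability $1-o(1)$,

$$1-P(X\mid\mathcal N_M)\le\sum_s\delta_s\le\exp(-T^{2/3}).$$

In that case, every other text with the same tables has probability at most $2\exp(-T^{2/3})$ times that of $X$.

The decoder reads the first $M$ words from the tables and computes their empirical transition probabilities $\hat q$. Among texts with the given tables, it chooses one that maximizes the $\hat q$-likelihood of the remaining words. With probability $1-o(1)$, all values of $|\log(\hat q/q)|$ are at most $T^{-2/5}$. Using $\hat q$ in place of $q$ then changes any log-likelihood ratio by at most $2T^{3/5}=o(T^{2/3})$. So the decoder returns $X$. □

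## 4 Case with large k

The decoder above searches over all texts. With a longer window, one word can be decoded at a time. Let $\mathcal L$ be the class of n-gram languages on $k$ words satisfying $1/(\Lambda k)\le q\le\Lambda/k$. In this section, constants depend only on $n$ and $\Lambda$.

**Theorem 10** There is a constant $C$ with the following property. Suppose that $T\ge k^3$ and $M\ge CTk^{-2}\log^4T$. Then one algorithm, using $O(kMT)$ arithmetic operations, recovers the text from $\mathcal N_M$ with probability at least $1-1/T$, for every language in $\mathcal L$.

**Proof** If $2M\ge T$, the ends cover the text. Otherwise $k\ge\sqrt C\log^2T$ and $M\ge Ck\log^4T$. In particular, $T$ is large when $C$ is.

*The algorithm.* Suppose that the words before $t\in(M,T-M]$ are known. Subtract from $N_m$ all pairs that end before $t$, and call the result $N_m^t$. Put $L=\{m:M/2<m\le M\}$. Choose as $X_t$ the word $b$ that maximizes

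$$\sigma_t(b)=\sum_{m\in L}\Big[N_m^t(X_{t-m},b)-\frac{N_m^t(X_{t-m},\cdot)\,N_m^t(\cdot,b)}{T-t+1}\Big],$$

where a dot denotes summation. Updating the tables and computing the scores costs $O(kM)$ per word. It suffices to analyze the scores with the true preceding words.

*A concentration bound.* Let $\pi$ be the word distribution, and put $\chi_s(a)=\mathbf 1\{X_s=a\}-\pi(a)$. The $(n-1)$-step kernel on contexts dominates $\Lambda^{1-n}$ times the uniform law. So there is $g=O(\log T)$ such that $|\mathbb E[\chi_s(a)\mid X_{\le s-g}]|\le T^{-2}$.

Let $J$ be an interval with $M/3\le|J|\le T$. Let the words $a_s$ and the weights $w_s\in[-1,1]$ be determined by $X_{\le s-g}$. Then, except with probability $T^{-6}$,

$$\Big|\sum_{s\in J}w_s\chi_s(a_s)\Big|=O\big(\sqrt{|J|/k}\,\log T\big). \tag{5}$$

To see this, split $J$ into residue classes modulo $g$. Up to $T^{-2}$ per term, each class gives a martingale with increments at most one and conditional variances at most $\Lambda/k$. Freedman's inequality [16] bounds the probability that such a martingale exceeds $y$ in absolute value by $2\exp(-y^2/(2v+2y/3))$, where $v$ bounds the total conditional variance. Summing over the classes gives $O(\sqrt{|J|g\log T/k}+g\log T)$, which implies (5).

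*The scores.* Each bracket in $\sigma_t(b)$ is an empirical covariance sum, so it is unchanged if the indicators are replaced by $\chi$. By (5), applied to all intervals and constant words, its second term is then $O(\log^2T/k)$. Thus

$$\sigma_t(b)=\sum_{s=t}^T\chi_s(b)G_s+O(M\log^2T/k),\qquad G_s=\sum_{m\in L}\chi_{s-m}(X_{t-m}).$$

There are three ranges of $s$.

- For $s=t$, the term is $|L|\,\mathbf 1\{X_t=b\}+O(M/k)$.
- For $t<s<t+g$, each match $X_{s-m}=X_{t-m}$ has probability at most $\Lambda/k$ given the words before $s-m$. Chernoff's bound gives $G_s=O(M/k)$, except with probability $T^{-6}$.
- For $s\ge t+g$, (5) gives $G_s=O(\sqrt{M/k}\,\log T)$. Also, $G_s$ is determined by $X_{\le s-g}$. Apply (5) again, with weights $G_s$ truncated at this bound and rescaled. These terms sum to $O(\sqrt{MT}\log^2T/k)$.

We have used $O(T^3)$ events in total. So with probability at least $1-1/T$, for all $t$ and $b$,

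$$\sigma_t(b)=|L|\,\mathbf 1\{X_t=b\}+O(M/\sqrt C).$$

For large $C$, the maximizer is $X_t$. □

**Corollary 11** Fix $n\ge3$ and $\Lambda\ge2$, and let $P_n$ be the distribution of $n$ consecutive words.

1. Let $0<\varepsilon<1$. For every language in $\mathcal L$, the tables with suitable $T=O(k^n/\varepsilon^2)$ and $M=O(k^{n-2}\varepsilon^{-2}\log^4T)$ give an estimate of $P_n$ with $\ell^1$ error at most $\varepsilon$, with probability at least $2/3$. The running time is polynomial in $k^n$ and $1/\varepsilon$.
2. There is $\varepsilon_0>0$ such that, for large $k$, any estimator from the tables that attains error $\varepsilon_0$ with probability $2/3$ throughout $\mathcal L$ needs $M+1=\Omega(k^{n-2}/\log(T+1))$ and $T=\Omega(k^n/\log k)$.

**Proof** For part 1, recover the text by Theorem 10 and count its n-grams. Uniform geometric mixing gives variance $O(P_n(w)/T)$ for the frequency of $w$. So the expected $\ell^1$ error of the frequencies is $O(\sqrt{k^n/T})$, and Markov's inequality applies.

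For part 2, group the words in pairs. In each context, give each pair the probabilities $3/(2k)$ and $1/(2k)$, in either order. A leftover word gets $1/k$. The Gilbert–Varshamov bound provides $e^{\Omega(k^n)}$ such languages, any two of which differ in at least a quarter of these choices. Every context $x$ has probability at least $(2k)^{1-n}$. So any two of the languages satisfy

$$2\|P_n-P_n'\|_1\ge\sum_xP_{n-1}(x)\,\|q(\cdot\mid x)-q'(\cdot\mid x)\|_1=\Omega(1).$$

For small $\varepsilon_0$, an accurate estimate identifies the language within this family. The sum of the success probabilities over the family is at most the number of possible inputs. That number is at most $\min\{(T+1)^{k^2(M+1)},k^T\}$, which gives both bounds. □

## 5 Summary and Conjecture

In every positive n-gram language, exact skip-bigram counts determine the text above the window $c^*T/\log T$ and fail to determine it below. This establishes, for counts, the sufficiency proposed in [3]. Corollary 11 establishes the proposed efficient learning when the transition probabilities are of order $1/k$. Neither result needs the language to be generic, and neither addresses generic identification from probabilities.

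The window in Theorem 2 grows with the text. Its converse concerns the whole text, so it does not exclude learning a particular low-order language from fewer skips. We do not know whether a polynomial-time decoder exists for windows of order $T/\log T$ when $k$ is fixed.

Both decoders start from the ends, which cyclic counts do not reveal. We conjecture that, for $c>c^*$, cyclic counts still determine the text with probability tending to one, up to rotation and, when $k=2$, reflection.

## References

[1] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, and J. Dean. Distributed representations of words and phrases and their compositionality. In **Advances in Neural Information Processing Systems**, 2013.

[2] O. Levy and Y. Goldberg. Neural word embedding as implicit matrix factorization. In **Advances in Neural Information Processing Systems**, 2014.

[3] S. Hidaka. Skip-bigrams reconstruct trigrams in 2-word languages. In **Proceedings of the Annual Meeting of the Association for Natural Language Processing**, E10-4, 2025.

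[4] S. Janson. Some pairwise independent sequences for which the central limit theorem fails. **Stochastics**, Vol. 23, 1988.

[5] A. Kontorovich and A. Trachtenberg. Unique decodability of bigram counts by finite automata. arXiv:1111.6431, 2011.

[6] S. Khalife, Y. Ponty, and L. Bulteau. Sequence graphs realizations and ambiguity in language models. arXiv:2402.08830, 2024.

[7] P. Erdős and A. Rényi. On two problems of information theory. **Publications of the Mathematical Institute of the Hungarian Academy of Sciences**, Vol. 8, 1963.

[8] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, and M. I. Jordan. Decoding from pooled data: sharp information-theoretic bounds. **SIAM Journal on Mathematics of Data Science**, Vol. 1, 2019.

[9] J. Scarlett and V. Cevher. Phase transitions in the pooled data problem. In **Advances in Neural Information Processing Systems**, 2017.

[10] S. Miyoshi, H.-F. Yanai, and M. Okada. Associative memory by recurrent neural networks with delay elements. arXiv:cond-mat/0209258, 2002.

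[11] F. P. Preparata, A. M. Frieze, and E. Upfal. On the power of universal bases in sequencing by hybridization. In **RECOMB**, 1999.

[12] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. **Electronic Journal of Probability**, Vol. 20, 2015.

[13] D. G. Cantor. Power series with integral coefficients. **Bulletin of the American Mathematical Society**, Vol. 69, 1963.

[14] P. L. Duren. **Theory of $H^p$ Spaces**. Academic Press, 1970.

[15] J.-C. Mourrat. Hamilton–Jacobi equations for finite-rank matrix inference. **Annals of Applied Probability**, Vol. 30, 2020.

[16] D. A. Freedman. On tail probabilities for martingales. **Annals of Probability**, Vol. 3, 1975.
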